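# SHARP THRESHOLDS FOR CONSTANT POTENTIAL PRIMAL-DUAL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constant potential algorithm for linear programming follows the primal-dual affine scaling direction until it returns to a contour of $\rho\log\mu-\log\delta$, where $\delta$ measures centrality. We ask how large the fixed parameter $\rho$ can be before fast local convergence is lost. For Tunçel's wide neighborhood potential and for the Tanabe-Todd-Ye potential, the threshold is $\rho=2$. If $\rho<2$, every infinite run from an interior point converges to a strictly complementary solution, and the duality gap converges Q-quadratically. For every $\rho>2$, one fixed problem with three equations and seven variables has a starting point from which convergence is not even R-linear and the limit is not strictly complementary. For the two-norm, infinity-norm and shifted potentials the threshold is $\rho=1$, and we find the exact worst case asymptotic rate for every $\rho$. The constants in all rates may depend on the problem, on $\rho$ and on the run.

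**Keywords:** Linear programming, primal-dual affine scaling, potential function, quadratic convergence, strict complementarity.

## 1 Introduction

This paper concerns the asymptotic behavior of the constant potential algorithms of Tunçel [Tu92]. They use the affine scaling direction of Monteiro, Adler and Resende [MAR90] with no centering. Following an idea of Mizuno and Nagasawa [MN93], they choose each step so as to preserve the value of

$$\psi(x,s;\rho):=\rho\log\mu-\log\delta(Xs/\mu),\qquad \mu:=x^Ts/n .$$

On a contour of $\psi$ the centrality $\delta$ is proportional to $\mu^\rho$. So the algorithm gives up all of its centrality as it converges, at a rate set by $\rho$. The iteration bound in [Tu92] for reducing the gap from $2^t$ to $2^{-t}$ is $O(n2^{2t\rho}t/\rho)$, which is exponential in $t$ for every fixed $\rho$. We ask: *how fast can centrality be given up before the limit or the rate of convergence is damaged?*

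The closest earlier results are the following. Güler and Ye [GY93] showed that limit points are strictly complementary when $\min_j x_js_j/\mu$ stays bounded away from zero. Ye, Güler, Tapia and Zhang [YGTZ93] and Mehrotra [Me93] proved quadratic convergence of predictor-corrector methods that stay near the central path. For affine scaling applied to monotone complementarity problems with a strictly complementary solution, Monteiro and Wright [MW95] obtained every Q-order below two and related their method to potential reduction. Potra [Po08] obtained Q-order two with steps that keep the iterates in a fixed wide neighborhood. Remark 3.2 of [Tu92] proposes shifting the centrality measure to secure strict complementarity, and adding a scheme of Ye to secure quadratic convergence.

We show that for the wide neighborhood potential of [Tu92], and for the Tanabe-Todd-Ye potential, neither modification is needed when $\rho<2$. The iterates leave every fixed wide neighborhood, yet the limit is strictly complementary and the gap converges Q-quadratically. No nondegeneracy is assumed. The reason is a fact about affine scaling with arbitrary step sizes: if the gap tends to zero and the limit is not strictly complementary, then $\min_jx_js_j=O(\mu^3)$. So, for affine scaling, the condition of Güler and Ye can be weakened to unboundedness of $\min_jx_js_j/\mu^3$.

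We then show that the threshold $2$, and with it the exponent $3$, is sharp. For $\rho>2$ the gap after $k$ iterations is always $O(k^{-1/(\rho-2)})$. For each $\gamma>2/(\rho-2)$, we construct a run whose gap is at least $k^{-\gamma}$ infinitely often and whose limit is not strictly complementary. Thus the number of iterations needed by a single run is at most $\log_2t+O(1)$ below the threshold, and can be exponential in $t$ above it.

Finally we treat the two-norm and infinity-norm potentials, and the shifted wide neighborhood potential. Their threshold is $\rho=1$, and below it the worst case Q-order is exactly $2-\rho$.

## 2 Constant Potential Algorithms

We work with the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. A feasible pair $(x,s)>0$ is an *interior point*, and we assume that one exists. We write $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, $e$ for the vector of ones, and

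$$g:=x^Ts,\qquad \mu:=g/n,\qquad w:=Xs/\mu .$$

The notation $f\asymp f'$ means that $f=O(f')$ and $f'=O(f)$.

The affine scaling direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad S\Delta x+X\Delta s=-Xs. \tag{1}$$

Put $(\hat x,\hat s):=(x+\Delta x,s+\Delta s)$, $\varphi_j:=-\Delta x_j/x_j$ and $a_j:=\varphi_j(\varphi_j-1)\ge-1/4$. Then

$$\hat x_j=(1-\varphi_j)x_j,\qquad \hat s_j=\varphi_js_j,\qquad \hat x_j\hat s_j=\Delta x_j\Delta s_j=-a_jx_js_j. \tag{2}$$

For a step size $\alpha\in(0,1)$, let $\lambda:=\alpha/(1-\alpha)$ and $\theta:=\alpha\lambda$. Since $\Delta x^T\Delta s=0$, the point $(x^+,s^+):=(x,s)+\alpha(\Delta x,\Delta s)$ satisfies

$$g^+=(1-\alpha)g=\frac{g}{1+\lambda},\qquad w_j^+=w_j+\theta\,\frac{\Delta x_j\Delta s_j}{\mu}=w_j(1-\theta a_j). \tag{3}$$

An *affine scaling sequence* is an infinite sequence of interior points $(x^k,s^k)$ generated by such steps.

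We consider five centrality measures from [Tu92], with $\beta\in(0,1)$:

$$\delta_{\min}:=\min_jw_j,\qquad \delta_{\rm prod}:=\prod_jw_j,$$

$$\delta_2:=1-\|w-e\|_2,\qquad\delta_\infty:=1-\|w-e\|_\infty,\qquad\delta_\beta:=\min_jw_j-\beta .$$

With $\delta_{\rm prod}$, the function $\psi$ is the Tanabe-Todd-Ye potential $(n+\rho)\log x^Ts-\sum_j\log x_js_j$ up to an additive constant. Example 4 of [Tu92] uses $\delta_{\rm prod}^{1/n}$, which amounts to replacing $\rho$ by $n\rho$.

**Algorithm:**

> Fix $\rho>0$ and an interior point $(x^0,s^0)$ with $\delta(w^0)>0$.
>
> For $k=0,1,\dots$, solve (1) at $(x^k,s^k)$, and take a step $\alpha_k\in(0,1)$ to an interior point $(x^{k+1},s^{k+1})$ with the same value of $\psi$.

A *run* is an infinite sequence generated in this way. If several step sizes qualify, any of them may be used. For $\delta_{\min}$ exactly one qualifies, unless the full step reaches an optimal solution [Tu92, Lemma 3.2].

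The step condition is $\delta(w^+)=(1-\alpha)^\rho\delta(w)$. Equivalently,

$$\delta(w)-\delta(w^+)=\alpha\nu\,\delta(w),\qquad \nu:=\frac{1-(1-\alpha)^\rho}{\alpha}\in[\min\{1,\rho\},\max\{1,\rho\}]. \tag{4}$$

As in [Tu92, Corollary 4.1], every run satisfies

$$\delta(w^k)=\delta(w^0)\,(g_k/g_0)^\rho. \tag{5}$$

**Lemma 2.1.** *Suppose that an affine scaling sequence has $\lambda_k\ge c_0g_k^{\chi}$ for all $k$, where $c_0>0$. Then $g_k\to0$, and*

- *$g_{k+1}=O(g_k^{1-\chi})$ if $\chi<0$;*
- *$g_{k+1}\le g_k/(1+c_0)$ if $\chi=0$;*
- *$g_k=O(k^{-1/\chi})$ if $\chi>0$.*

*If $\lambda_k\asymp g_k^\chi$, then $g_{k+1}\asymp g_k^{1-\chi}$ for $\chi\le0$, and $g_k\asymp k^{-1/\chi}$ for $\chi>0$.*

**Proof:** The claims for $\chi\le0$ follow from $g_{k+1}=g_k/(1+\lambda_k)$ and $g_k\le g_0$. For $\chi>0$, the difference $g_{k+1}^{-\chi}-g_k^{-\chi}=g_k^{-\chi}((1+\lambda_k)^\chi-1)$ is bounded below by a positive constant. It is also bounded above if $\lambda_k=O(g_k^\chi)$. □

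## 3 Analysis and Convergence Rates for Wide Neighborhoods

In this section the implied constants may depend on the problem and the sequence, but not on $k$. The first lemma is an estimate of Tseng and Luo [TL92], applied to both problems. We include a proof.

**Lemma 3.1.** *There is a constant $C=C(A,b,c)$ such that $\|(\Delta x,\Delta s)\|\le Cg$ at every interior point.*

**Proof:** By (1), $\Delta x$ minimizes $\frac12\sum_j(s_j/x_j)f_j^2+c^Tf$ over all $f$ with $Af=0$. Hence

$$c^T\Delta x=s^T\Delta x=-\sum_j\frac{s_j}{x_j}\Delta x_j^2,\qquad\text{and likewise}\qquad x^T\Delta s=-\sum_j\frac{x_j}{s_j}\Delta s_j^2. \tag{6}$$

These two numbers add up to $-g$, so each lies in $[-g,0]$.

Suppose $\Delta x\ne0$. Then $f:=\Delta x/c^T\Delta x$ minimizes $\sum_j(s_j/x_j)f_j^2$ on the affine space $\{Af=0,\ c^Tf=1\}$. Intersect this space with a closed orthant containing $f$. Write $f=f'+f''$, where $f'$ is a convex combination of vertices of the resulting polyhedron and $f''$ is a recession direction. Since $|f_j|=|f_j'|+|f_j''|$ for all $j$, minimality forces $f''=0$. There are finitely many orthants, so $\|f\|$ is bounded in terms of $A$ and $c$.

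The same argument applies to $\Delta s$, with the range of $A^T$ in place of the null space of $A$, and a fixed primal feasible vector in place of $c$. □

**Lemma 3.2.** *An affine scaling sequence with $g_k\to0$ converges to an optimal pair $(x^*,s^*)$, and*

$$\|(x^k,s^k)-(x^*,s^*)\|\le Cg_k,\qquad \|(\hat x^k,\hat s^k)-(x^*,s^*)\|\le2Cg_{k+1}.$$

**Proof:** Step $k$ has length at most $C\alpha_kg_k=C(g_k-g_{k+1})$. Summing gives convergence and the first bound. The second follows from $(\hat x^k,\hat s^k)=(x^{k+1},s^{k+1})+(1-\alpha_k)(\Delta x^k,\Delta s^k)$. □

The second bound has $g_{k+1}$ on the right, however long the step is. This is what allows arbitrary step sizes in the next theorem.

Let $T:=\{j:x_j^*=s_j^*=0\}$, so that the limit is strictly complementary exactly when $T$ is empty. Lemma 3.1 and the identity $1-\varphi_j=-\Delta s_j/s_j$ give

$$\varphi_j^k=O(g_k)\ \text{ if }x_j^*>0,\qquad 1-\varphi_j^k=O(g_k)\ \text{ if }s_j^*>0. \tag{7}$$

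**Theorem 3.1.** *Every affine scaling sequence with $g_k\to0$ satisfies*

$$G_k:=\sum_{j\in T}x_j^ks_j^k=O(g_k^3).$$

*In particular, if $\min_jx_j^ks_j^k/g_k^3$ is unbounded, then the limit is strictly complementary.*

**Proof:** The vector $\hat x^k-x^*$ is in the null space of $A$, and $\hat s^k-s^*$ is in the range of $A^T$. So

$$\sum_j(\hat x^k_j-x^*_j)(\hat s^k_j-s^*_j)=0 .$$

If $x_j^*>0$, then $s_j^*=0$ and $\hat s^k_j=\varphi^k_js^k_j=O(g_k^2)$. By Lemma 3.2, term $j$ is then $O(g_{k+1}g_k^2)$. The case $s_j^*>0$ is symmetric. The remaining terms are those in $T$, and (2) gives

$$\sum_{j\in T}a_j^kx_j^ks_j^k=O(g_{k+1}g_k^2). \tag{8}$$

By (3), $G_{k+1}=(1-\alpha_k)G_k-\alpha_k^2\sum_{j\in T}a_j^kx_j^ks_j^k$. Dividing by $g_{k+1}$, we obtain

$$\left|\frac{G_{k+1}}{g_{k+1}}-\frac{G_k}{g_k}\right|=O(\alpha_k^2g_k^2)=O\big((g_k-g_{k+1})^2\big)=O(g_k^2-g_{k+1}^2).$$

Lemma 3.2 gives $G_k=O(g_k^2)$, so $G_k/g_k\to0$. Summing from $k$ to infinity yields $G_k/g_k=O(g_k^2)$. □

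We now return to the Algorithm.

**Theorem 3.2.** *Let $\delta$ be $\delta_{\min}$ or $\delta_{\rm prod}$. Every run converges to an optimal pair, and the following hold.*

*(a) If $\rho<2$, the limit is strictly complementary and $g_{k+1}=O(g_k^2)$.*

*(b) If $\rho=2$, the gap converges at least Q-linearly.*

*(c) If $\rho>2$, then $g_k=O(k^{-1/(\rho-2)})$.*

*For every $\rho>0$, a run with a strictly complementary limit has $g_{k+1}=O(g_k^2)$.*

**Proof:** Since $e^Tw=n$, the product of any $n-1$ components of $w$ is at most $(n/(n-1))^{n-1}<3$. So $\delta\le3\min_jw_j$ for both measures, and (5) gives

$$x_j^ks_j^k\ge c_0g_k^{1+\rho}\quad\text{for all }j,k, \tag{9}$$

with some $c_0>0$.

Let $a_{\max}:=\max_ja_j$, which is nonnegative because $\sum_jw_ja_j=0$. By (3), both measures satisfy $\delta(w^+)\ge(1-n\theta a_{\max})\delta(w)$. Comparing with (4), we get

$$n\lambda a_{\max}\ge\min\{1,\rho\}. \tag{10}$$

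By (2), (9) and Lemma 3.1, $a^k_{\max}=O(g_k^{1-\rho})$. So $g_k\to0$ by Lemma 2.1, and the run converges by Lemma 3.2.

For $j\notin T$, (7) gives $a_j^k=O(g_k)$. Thus, if $T$ is empty, (10) and Lemma 2.1 with $\chi=-1$ give $g_{k+1}=O(g_k^2)$. If $\rho<2$, then $T$ is empty by (9) and Theorem 3.1. This proves (a) and the last claim.

Let $\rho\ge2$ and $j\in T$. From (8), the bounds $a_i\ge-1/4$ and Theorem 3.1,

$$a_j^kx_j^ks_j^k\le G_k/4+O(g_k^3)=O(g_k^3).$$

With (9), this shows that $a^k_{\max}=O(g_k^{2-\rho})$. Now (10) and Lemma 2.1 with $\chi=\rho-2$ give (b) and (c). □

**Remark 3.1.** Part (a) covers $\rho=1$ and, for each fixed $t\ge1$, the choice $\rho=1/(2t)$ that gives the $O(nt^2)$ bound in [Tu92]. The third choice considered there, $\rho=\sqrt n$, exceeds $2$ once $n\ge5$.

## 4 Sharpness of the Threshold

Let $d:=(3,-10,5)^T$ and consider

$$(E)\qquad\text{minimize }\ e^Tu\quad\text{subject to}\quad u+v+zd=e,\qquad u,v\in\mathbb R^3_+,\quad z\ge0 .$$

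Write the dual multipliers as $-r$. The dual slacks of $u$, $v$ and $z$ are then $e+r$, $r$ and $\zeta:=d^Tr$, and the gap is $g=e^Tu+e^Tr$. The optimal solutions have $u=r=0$ and $0\le z\le1/5$. The one with $z=0$ is not strictly complementary.

**Theorem 4.1.** *Let $\delta$ be $\delta_{\min}$ or $\delta_{\rm prod}$, let $\rho>2$, and let $\gamma>2/(\rho-2)$. There is an interior point of $(E)$ from which the Algorithm has a unique run, and this run satisfies:*

*(a) its limit has $z=\zeta=0$;*

*(b) $g_k\ge k^{-\gamma}$ for infinitely many $k$.*

The run will repeat a cycle with three stages: many short steps, one long step that nearly annihilates $z$, and one long step that nearly annihilates $\zeta$. We obtain the starting point by nested intervals.

Put $h:=(\rho-2)/2$. Fix $\sigma>0$ with $\sigma<\min\{1,h\}/10$ and $\gamma(h-2\sigma)\ge1$. We will choose small positive numbers $\varepsilon$, $R_0$ and $\tau_0$, in this order. In this section the implied constants depend only on $\rho$.

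A *state* is an interior point together with a scale $\tau>0$, which is updated by $\tau^+=(1-\alpha)\tau$. Define

$$p:=u/\tau,\qquad q:=r/\tau,\qquad \xi:=z/\tau,\qquad\eta:=\zeta/\tau^2 .$$

We write $pq$ for the componentwise product, and set

$$K:=-\sum_id_ip_iq_i,\qquad R:=\frac1{120}\sum_id_ip_iq_i(q_i-p_i).$$

At $\bar p:=(1,2,3)^T$ and $\bar q:=(5,3,3)^T$, direct calculation gives

$$d^Tq=K=R=0,\quad\sum_id_i^2q_i=420,\quad\sum_id_i(p_iq_i)^2=120,\quad\sum_id_ip_iq_i(q_i-p_i)^2=180. \tag{11}$$

A state is *regular* if $\|(p,q)-(\bar p,\bar q)\|\le\varepsilon$, $\tau\le\varepsilon$ and $\xi\le1$. In a regular state $\mu\asymp\tau$, and the six components of $w$ belonging to $u$ and $v$ are $\asymp1$. The component belonging to $z$ is $\asymp\tau^2\xi\eta=\tau\xi\,d^Tq=O(\tau)$. So $\delta\asymp\tau^2\xi\eta$ for both measures.

All our starting states will be regular, with $\tau=\tau_0$ and $\xi=\eta=\tau_0^h$. By (5), every regular state reached from them satisfies

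$$\xi\eta\asymp\tau^{2h}. \tag{12}$$

From now on $\varphi:=-\Delta z/z$ and $a:=\varphi(\varphi-1)$ refer to the variable $z$. We also define

$$f_i:=\Big(\frac{v_i}{r_i}+\frac{u_i}{1+r_i}\Big)^{-1},\qquad\kappa:=-\frac1{\tau^2}\sum_i\frac{d_if_iu_i}{1+r_i},\qquad M:=\frac1\tau\sum_id_i^2f_i .$$

When $(p,q)$ is near $(\bar p,\bar q)$ and $\tau$ and $z$ are small, $f_i=\tau q_i(1+O(\tau+z))$. Hence

$$\kappa=K+O(\tau+z),\qquad 400\le M\le440. \tag{13}$$

**Lemma 4.1.** *In a regular state,*

$$\varphi=\frac{\kappa}{\eta+M\xi}. \tag{14}$$

*If also $a\ge\tau/\varepsilon$, then exactly one step size qualifies in the Algorithm. It depends continuously on the state, and*

$$\frac{0.9}{a}\le\lambda\le\frac{\rho+1}{a},\qquad\lambda=\frac1a+O(1), \tag{15}$$

$$\tau^+=\frac{\tau}{1+\lambda},\qquad\xi^+=\xi(1+\lambda-\lambda\varphi),\qquad\eta^+=\eta(1+\lambda)(1+\lambda\varphi), \tag{16}$$

$$(p^+,q^+)=(p,q)+\lambda\tau\big[(pq,-pq)+O(\tau+|\kappa|)\big]. \tag{17}$$

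**Proof:** By (2), $\Delta v_i=-v_i\hat r_i/r_i$ and $\Delta u_i=-u_i(1+\hat r_i)/(1+r_i)$. Substituting in $\Delta u_i+\Delta v_i+d_i\Delta z=0$ gives

$$\hat r_i=f_i\Big(d_i\Delta z-\frac{u_i}{1+r_i}\Big),\qquad\hat u_i=\frac{u_i(r_i-\hat r_i)}{1+r_i}.$$

Thus $\varphi\zeta=d^T\hat r=-\tau M\varphi z+\tau^2\kappa$, which is (14). It follows that $|\Delta z|\le\tau|\kappa|/M$, and so

$$\hat r/\tau^2=-pq+O(\tau+|\kappa|),\qquad\hat u/\tau^2=pq+O(\tau).$$

Since $p^+=p+\lambda\hat u/\tau$ and $q^+=q+\lambda\hat r/\tau$, we get (17). The formulas (16) follow from (2). The last display also shows that $a_j=O(\tau)$ for the six variables in $u$ and $v$.

Now let $a\ge\tau/\varepsilon$. For $\theta\le1/a$, the six factors $1-\theta a_j$ are $1+O(\varepsilon)$. As $\theta$ increases with $\alpha$, (3) shows that the step reaches an interior point exactly when $\theta<1/a$. For these steps the component of $z$ remains the smallest component of $w$. The step condition is therefore

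$$(1-\theta a)\,\Pi(\theta)=(1-\alpha)^\rho,$$

where $\Pi=1$ for $\delta_{\min}$, and $\Pi$ is the product of the six factors for $\delta_{\rm prod}$. We rewrite it as

$$a=F(\lambda):=\frac{\nu}{\lambda}+(1+\lambda)^{-\rho}B(\theta),\qquad B(\theta):=\frac{1-1/\Pi(\theta)}{\theta}.$$

For $\theta\le1/a$ we have $B=O(\tau)$, $B'=O(\tau^2)$ and $0<d\theta/d\lambda<1$. Also $\nu$ decreases with $\lambda$, lies in $[1,\rho]$, and equals $1+O(1/(1+\lambda))$. Since $\rho>2$,

$$F'(\lambda)\le-\lambda^{-2}+O(\tau)(1+\lambda)^{-2}<0 .$$

Moreover $F\to\infty$ as $\lambda\to0$, and $F<a$ at $\theta=1/a$. So there is exactly one root. It is simple, and hence continuous in the state. At the root, $\lambda a=\nu+O(\tau/(1+\lambda))$, which gives (15). □

The next lemma shows that the length of a long step controls the sign of $\kappa$ at the next iterate.

**Lemma 4.2.** *Suppose that a regular state has $0<R\le\varepsilon/2$, $\tau\le R^3$, $|\kappa|\le R^2$ and $a>0$, and that $L:=\tau/a$ lies in $[R/2,3R/2]$. Then $(p,q)$ moves by $O(R)$, and*

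$$\tau^+\asymp\tau^2/R,\qquad R/5\le R^+\le4R/5 .$$

*Moreover, $\kappa^+<-R^2$ if $L=R/2$, and $\kappa^+>R^2$ if $L=3R/2$.*

**Proof:** Lemma 4.1 applies and gives $\lambda\tau=L+O(\tau)$. This proves the estimate for $\tau^+$, and (17) becomes

$$(p^+,q^+)=(p,q)+L(pq,-pq)+O(R^3).$$

Up to errors $O(R^3)$, the product $p_iq_i$ becomes $p_iq_i+Lp_iq_i(q_i-p_i)-L^2(p_iq_i)^2$, and the difference $q_i-p_i$ decreases by $2Lp_iq_i$. Using (11), we find

$$K^+=K+120L(L-R)+O(\varepsilon R^2),$$

$$R^+=R+\frac{180-2\cdot120}{120}L+O(\varepsilon R)=R-\frac L2+O(\varepsilon R).$$

Both $z$ and $z^+$ are $O(\tau)$, so by (13) the first formula also holds with $\kappa$ in place of $K$. Finally, $120L(L-R)$ equals $-30R^2$ at $L=R/2$ and $90R^2$ at $L=3R/2$. The claims follow for small $\varepsilon$. □

We call a step *short* if it starts from a state with $\varphi\ge2$.

**Lemma 4.3.** *Suppose that a state reached from one of our starting states has sufficiently small $\tau$, and*

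$$\|(p,q)-(\bar p,\bar q)\|\le\varepsilon/2,\qquad\xi,\eta\le\tau^{h-\sigma},\qquad\tau^{3\sigma}\le\kappa\le1 .$$

*Let $N$ be the number of consecutive short steps taken from it, and index the resulting states by $j=0,\dots,N$. Then:*

*(a) These states are regular. They have $\tau_j\asymp\tau$ and $\xi_j\le\xi$, and $(p,q)$ and $\kappa$ stay within $O(\tau)$ of their initial values.*

*(b) There are constants $c',C'>0$ such that $c'\kappa\tau^{\sigma-h}\le N\le C'\kappa\tau^{-h}\log(1/\tau)$.*

*(c) If $\varphi_j=2$, then $\varphi_{j+1}<1$.*

**Proof:** Lemma 4.1 applies to a short step from a regular state. It gives $\lambda_j=O(1)$ and $\lambda_j\varphi_j\asymp1/\varphi_j$. By (16), $\xi$ decreases, and $\eta$ is multiplied by a bounded factor that is at least $1+\lambda_j$.

Consider any finite initial segment of short steps taken from regular states. By (12), $\eta_0$ is at least a constant times $\tau^{2h}$. By (14), $\eta_j\le\kappa_j/2=O(1)$ at the start of each step. Hence $\sum_j\lambda_j=O(\log(1/\tau))$. By (17), $(p,q)$ moves by $O(\tau\log(1/\tau))$ in total. By induction all the states are regular, and by (13) the ratios $\kappa_j/\kappa$ tend to $1$ uniformly as $\tau\to0$.

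We now sharpen the bound on $\sum_j\lambda_j$. From (14), (16) and $\varphi_j\le2(\varphi_j-1)$,

$$\lambda_j\kappa_j=\lambda_j\varphi_j(\eta_j+M_j\xi_j)\le(\eta_{j+1}-\eta_j)+880(\xi_j-\xi_{j+1}).$$

The right side telescopes to $O(\kappa+\xi)=O(\kappa)$. So $\sum_j\lambda_j=O(1)$, and (a) follows.

By (12), (14) and the arithmetic-geometric mean inequality, $\varphi_j=O(\kappa\tau^{-h})$. Each short step multiplies $\eta$ by at least $1+0.9/\varphi_j$, and the total growth factor is $O(\tau^{-2h})$. This gives the upper bound in (b).

For the lower bound, put $V:=\tau^{h-\sigma}$ and note that $V/\kappa\le\tau^{h-4\sigma}$ is small. As long as $\eta_j\le2V$, we have $1/\varphi_j=O(V/\kappa)$. So the step is short, and $\eta_{j+1}-\eta_j=O(V^2/\kappa)$. Since $\eta_0\le V$, this lasts for at least $c'\kappa/V$ steps.

For (c), let $\varphi_j=2$. Then $\eta_j=\kappa_j/2-M_j\xi_j\ge0.4\kappa$ and $\lambda_j\ge0.45$. Hence $\eta_{j+1}\ge(1.45)(1.9)(0.4)\kappa>1.1\kappa>\kappa_{j+1}$, and (14) gives $\varphi_{j+1}<1$. □

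**Proof of Theorem 4.1:** We use a continuous one-parameter family of starting states. We say that a continuous function *runs from* one value *to* another on a compact interval if it takes these values at the two ends, in either order, and stays between them. A continuous function that attains both values does this on some subinterval.

Call a compact parameter interval $I$ *ready of order $m$ at iteration $k$* if the iterates up to $k$ are uniquely defined and continuous on $I$, and state $k$ satisfies the following throughout $I$:

- (R1) $30^{-m-1}R_0\le R\le R_0$ and $\|(p,q)-(\bar p,\bar q)\|\le C_1(2R_0-R)$;
- (R2) $|\log\tau-4^m\log\tau_0|\le C_2(4^m-2^m)$;
- (R3) $\xi,\eta\le\tau^{h-\sigma}$;
- (R4) $\tau^{3\sigma}\le\kappa\le\varepsilon R^2$, with equality on the left at one end of $I$ (the low end), and on the right at the other (the high end).

Here $C_1$ is a large constant depending only on $\rho$. We take $R_0$ so small that $R_0\le\varepsilon/4$ and $2C_1R_0\le\varepsilon/2$. The large constant $C_2$ depends only on $\rho$ and $R_0$.

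Put $\bar\tau:=\tau_0^{4^m}$. Below, $o(1)$ denotes a quantity that tends to zero as $\tau_0\to0$, uniformly in $m$ and in the parameter. Conditions (R1) and (R2) imply

$$\tau=\bar\tau^{\,1+o(1)},\qquad R=\bar\tau^{\,o(1)}. \tag{18}$$

So one choice of $\tau_0$ will serve for all $m$.

*The initial interval.* At $(\bar p,\bar q)$, the gradients of $K$ and $120R$ with respect to $p$ are $(-15,30,-15)$ and $(45,30,-45)$, which are independent. So there is a continuous curve $p(\omega)=\bar p+O(R_0)$, $\omega\in[-1,1]$, with

$$K(p(\omega),\bar q)=\omega R_0^2,\qquad R(p(\omega),\bar q)=R_0/2 .$$

Take $\tau=\tau_0$, $p=p(\omega)$, $q=\bar q+(\tau_0^{1+h}/3,0,0)^T$, $z=\tau_0^{1+h}$ and $v=e-u-zd$. These are regular states with $\xi=\eta=\tau_0^h$ and $\kappa=\omega R_0^2+O(\tau_0)$. Hence some subinterval is ready of order $0$ at iteration $0$.

Now let $I$ be ready of order $m$. We find a subinterval that is ready of order $m+1$ at a later iteration. The three stages below move $(p,q)$ by $O(R)$ in total. So, for large $C_1$, it stays within $2C_1R_0\le\varepsilon/2$ of $(\bar p,\bar q)$ throughout.

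*Stage 1: the short steps.* By Lemma 4.3(b) and (18), the number of short steps is at least $\bar\tau^{\,\sigma-h+o(1)}$ at the high end, and at most $\bar\tau^{\,3\sigma-h+o(1)}$ at the low end. Let $N+1$ be the number at the high end. Then the number at the low end is less than $N$, and

$$N\ge\bar\tau^{\,\sigma-h+o(1)}. \tag{19}$$

By Lemma 4.1 and induction, the set of parameters with $\varphi_0,\dots,\varphi_{N-1}\ge2$ is closed, and states $0,\dots,N$ are continuous on it. Let $J$ be its component containing the high end. This interval does not reach the low end.

At the other end of $J$, some $\varphi_j$ with $j<N$ equals $2$, since otherwise $J$ could be extended. Lemma 4.3(c) gives $\varphi_{j+1}<1$ there, which forces $j=N-1$. So $\varphi_N$ is less than $1$ at one end of $J$ and at least $2$ at the other.

From now on, unprimed symbols refer to state $N$. By Lemma 4.3(a), $\tau$ has changed by a bounded factor, and $R$ and $\kappa$ by factors $1+o(1)$.

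*Stage 2: a long step with $\varphi>1$.* Restrict to a subinterval of $J$ on which $\varphi$ runs from $2$ to $1$. The continuous function $aR/\tau$ is greater than $2$ at one end and zero at the other. Restrict further so that it runs from $2$ to $2/3$. Then $L/R$ runs from $1/2$ to $3/2$. On this interval $\eta=\kappa/\varphi-M\xi$ satisfies

$$\bar\tau^{\,3\sigma+o(1)}\le\eta\le2\varepsilon R^2. \tag{20}$$

Lemma 4.2 applies. Mark the next state with a prime. It is regular, because $\xi'\le\xi$ by (16). It satisfies

$$\tau'\asymp\tau^2/R,\qquad R'\asymp R,\qquad\tau'\eta'=\eta(\tau+\lambda\tau\varphi)\asymp R\eta=O(\varepsilon R'^3). \tag{21}$$

Moreover, $\kappa'<-R'^2$ at one end and $\kappa'>0$ at the other.

*Stage 3: a long step with $\varphi<0$.* Restrict so that $\kappa'/R'^2$ runs from $-1$ to $0$. Then $\varphi'\le0$ and $a'\ge|\varphi'|$. At the end where $\kappa'=0$ we have $a'=0$. At the other end, (14) and (21) give

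$$\frac{a'R'}{\tau'}\ge\frac{R'^3}{\tau'\eta'+440\tau'}>2,$$

provided $\varepsilon$ and $\tau_0$ are small. Restrict again so that $a'R'/\tau'$ runs from $2$ to $2/3$, and apply Lemma 4.2. Mark the next state with two primes. Then

$$\tau''\asymp\tau'^2/R\asymp\tau^4/R^3. \tag{22}$$

*Verification of (R1)–(R4).* Over the whole cycle, $R$ is multiplied by a factor in $[1/30,2/3]$, while $(p,q)$ moves by $O(R)$. So (R1) holds for $m+1$ if $C_1$ is large.

By (22), $\log\tau''$ differs from four times the value of $\log\tau$ at the start of the cycle by at most $3\log(1/R)+O(1)$. This is at most $2^{m+1}C_2$ if $C_2$ is large, and (R2) follows.

Since $\lambda'|\varphi'|\le\lambda'a'=O(1)$ and $\lambda'\asymp R/\tau'$, formulas (16), (12) and (21) give

$$\xi''\asymp\frac{\xi'R}{\tau'}\asymp\frac{\tau'^{\,2h}R}{\tau'\eta'}\asymp\frac{\tau'^{\,2h}}{\eta}.$$

We have $\tau'=\bar\tau^{\,2+o(1)}$ and $\tau''=\bar\tau^{\,4+o(1)}$. So (20) yields

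$$(\tau'')^{\,h+o(1)}\le\xi''\le(\tau'')^{\,h-3\sigma/4+o(1)} .$$

In particular the new state is regular, and (12) gives $\eta''\le(\tau'')^{\,h+o(1)}$. This proves (R3).

Finally, $\kappa''$ is negative at one end and exceeds $R'^2\ge\varepsilon R''^2$ at the other. Also $(\tau'')^{3\sigma}<\varepsilon R''^2$ throughout. One more restriction gives (R4), and the induction is complete.

*The run.* We have nested nonempty compact intervals, one for each $m$. Choose a parameter common to all of them. Its run is unique, and it converges by Theorem 3.2. Along the ready states, $z=\tau\xi$ and $\zeta=\tau^2\eta$ tend to zero. This proves (a).

Let $k$ be the iteration at the end of Stage 1 of cycle $m$. Then $g_k=\bar\tau^{\,1+o(1)}$, and $k\ge\bar\tau^{\,\sigma-h+o(1)}$ by (19). Since $\gamma(h-\sigma)>1$, we have $g_k\ge k^{-\gamma}$ for every $m$ when $\tau_0$ is small. This proves (b). □

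**Remark 4.1.** For $\delta_{\min}$, the run just constructed has $\min_jx_j^ks_j^k\asymp g_k^{1+\rho}$, and $\rho>2$ is arbitrary. So the exponent $3$ in Theorem 3.1 cannot be increased.

## 5 Convergence Rates for Two-Norm and Related Neighborhoods

The measures $\delta_2$, $\delta_\infty$ and $\delta_\beta$ can vanish at positive vectors $w$. A small relative change in $w$ can then use up all the remaining centrality, and this lowers the threshold. The upper estimate below is of the same kind as those in [MW95]. We show that for these three measures it is attained, even from the central path. Constants may again depend on the problem and the run.

**Theorem 5.1.** *Let $\delta$ be Lipschitz on $\{w\ge0:e^Tw=n\}$. Every run converges to an optimal pair, and*

- *$g_{k+1}=O(g_k^{2-\rho})$ if $\rho<1$;*
- *the gap converges at least Q-linearly if $\rho=1$;*
- *$g_k=O(k^{-1/(\rho-1)})$ if $\rho>1$.*

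*For $\delta_2$, $\delta_\infty$ and $\delta_\beta$, these rates are exact on the problem*

$$\min\{u:\ u+v_1+v_2=1,\ (u,v_1,v_2)\ge0\},$$

*started anywhere on the central path. That is, $g_{k+1}\asymp g_k^{2-\rho}$ for $\rho\le1$, and $g_k\asymp k^{-1/(\rho-1)}$ for $\rho>1$.*

**Proof:** By (3) and Lemma 3.1, $\|w^+-w\|=O(\alpha\lambda g)$. So (4) gives $\delta(w)=O(\lambda g)$. By (5), $\lambda_k\ge c_0g_k^{\rho-1}$ for some $c_0>0$. The first part now follows from Lemmas 2.1 and 3.2.

In the example, the dual slacks are $(1+r,r,r)$, and $v_1=v_2$ throughout by symmetry. So $w=(1+2\vartheta,1-\vartheta,1-\vartheta)$, with $\vartheta=0$ at the start. For $\vartheta\ge0$, each of the three measures has the form $\delta=b_0(\vartheta^*-\vartheta)$ with $b_0>0$. The value of $\vartheta^*$ is $1/\sqrt6$, $1/2$ or $1-\beta$, so it is less than $1$.

The direction $\Delta x$ is nonzero because $c$ is not in the range of $A^T$, and $\Delta s$ is nonzero because $b\neq0$. By (6), $\Delta u<0$ and $\Delta r<0$. Hence $\vartheta$ increases along every step, and (4) reads

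$$\nu\,\delta(w)=\frac{b_0}{2}\,\lambda\,\frac{\Delta u\,\Delta r}{\mu}. \tag{23}$$

This equation has a solution $\alpha\in(0,1)$, since $\lambda/\nu$ takes every positive value. The solution gives $\vartheta^+<\vartheta^*$, so the new point is interior. Thus a run exists, and along any run $w$ is bounded away from zero.

The run converges to $u=r=0$, $v_1=v_2=1/2$. It follows that $u\asymp g$ and $r\asymp g$. By (7), $\Delta u=-u(1+O(g))$ and $\Delta r=-r(1+O(g))$. So (23) and (5) give $\lambda_k\asymp g_k^{\rho-1}$, and Lemma 2.1 completes the proof. □

**Remark 5.1.** Let $\rho<1$. Replacing $\delta_{\min}$ by $\delta_\beta$, with no other change to the Algorithm, lowers the worst case Q-order from at least $2$ to exactly $2-\rho$, however small $\beta$ is. The shift is not needed for strict complementarity either, by Theorem 3.2(a).

## 6 Conclusion

The wide neighborhood and two-norm potentials have the same global iteration bounds in [Tu92], but their asymptotic behavior differs. For the two-norm, infinity-norm and shifted potentials, the worst case order falls continuously as $\rho$ grows and reaches one at $\rho=1$. For the wide neighborhood and Tanabe-Todd-Ye potentials, quadratic convergence and strict complementarity hold for all $\rho<2$, and both can fail for every $\rho>2$.

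Three questions remain open for the latter two potentials. At $\rho=2$ we proved at least linear convergence, but we have not decided whether the limit must be strictly complementary. For $\rho>2$, the worst case exponent of $k$ is located only between $1/(\rho-2)$ and $2/(\rho-2)$. Finally, the starting points in Theorem 4.1 are specially constructed, and we do not know whether such points can form a set of positive measure.
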